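# A Necessary and Sufficient Condition for Comparing Small Area Estimators from One With-Replacement Cluster Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Competing small area estimators usually have to be compared on the survey that produced them. We determine when the losses of two arbitrary estimators, fitted to the full sample, can be compared consistently and uniformly over populations. We assume bounded outcomes and losses, clusters drawn with replacement within areas, and unrestricted auxiliary variables in the cluster records. The area sample sizes may have any known joint distribution.

Each loss has a polynomial *degree*. Each sequence of designs has a *depth*, which counts how many clusters can be added to a random small area without detectably enlarging the sample. Consistent comparison is possible if and only if the loss differences are equicontinuous and the depth is at least the degree. When this condition holds, a cross-validation score succeeds. When it fails, no statistic does.

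For squared error and a fixed total number of clusters, the minimax error has the order of the worst-case average error of direct estimation. Under balanced Poisson sampling of $N$ expected clusters from $M\gtrsim N$ areas, squared errors can be compared at every resolution. In the same setting, continuous ranked probability scores can be compared exactly when $M=N^{1+o(1)}$, and we find the minimax rate.

## 1 Introduction

Small area estimation (SAE) uses models to produce local estimates from surveys that have few observations in each area (Fay and Herriot, 1979; Rao and Molina, 2015). Different models can give visibly different maps, and a census against which to check them is seldom available. The analyst must then use the same survey to decide which map is closer to the truth.

Dong and Li (2026) address this problem with design-based cross-validation (CV), which applies across model classes. Their analysis leaves two obstacles. The difference between two scores has a bias that they bound but do not estimate. The scores also target fits to a training sample, whereas the published map uses all the data. Among their open questions are how to handle model-dependent weights, the continuous ranked probability score (CRPS), and surveys in which many areas are unsampled.

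These are all instances of one question: for which designs and losses can a single survey compare arbitrary estimators? We answer it for with-replacement cluster sampling with unrestricted auxiliary variables, allowing every distribution of the area sample sizes and every bounded loss. The answer depends on whether the sample can be split so that the training part has almost the distribution of the *whole* survey, while enough clusters from one random area are left for validation. The loss determines how many are enough. Such a split yields a consistent score with no stability assumption on the estimators. Without it, no method works for all estimators.

Section 2 describes the sampling model and Section 3 reviews earlier work. Section 4 gives the characterization, the score and the lower bound. Section 5 applies them to standard designs, and Section 6 discusses limitations. Proofs are in the Appendix.

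## 2 Motivating Example: A Household Cluster Survey

### 2.1 Survey Design

The Zambian survey studied by Dong and Li has 545 sampled clusters for 115 districts, fewer than five per district. We use the with-replacement model for such surveys.

There are $M$ areas with known weights $q_i>0$ summing to one. A sampled cluster yields a record $(Y,W)\in[0,1]\times\mathbb N$, where $\mathbb N=\{0,1,\dots\}$. Here $Y$ is the estimated cluster prevalence and $W$ codes everything else recorded, such as covariates and individual responses.

A *population* is a list $P=(P_1,\dots,P_M)$ of arbitrary finitely supported laws of a record. The law $P_i$ describes drawing one cluster from area $i$ with probability proportional to size and then subsampling its households. The target is $\theta_i=\mathbb E_{P_i}Y$.

A *design* is a known law $p$ for the vector $\mathbf n=(n_1,\dots,n_M)\in\mathbb N^M$ of cluster counts. Given $\mathbf n$, the sample $S$ consists of independent records, $n_i$ of them from $P_i$. The population is fixed, and the counts may be arbitrarily dependent. This covers fixed allocations, Poisson sampling, and stratified sampling with areas nested in strata. The direct estimate $\bar Y_i$ is the mean outcome in area $i$.

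### 2.2 Estimators and Losses

A loss is a function $\ell:\mathcal A\times[0,1]\to[0,1]$. The reports $a\in\mathcal A$ may be numbers, intervals or distributions. An estimator $\mathcal M$ is any map from samples to reports $(a_1^{\mathcal M}(S),\dots,a_M^{\mathcal M}(S))$. For two estimators, our target is the difference in realized loss,

$$
\Delta(S)=\sum_{i=1}^M q_i\,g_i^S(\theta_i),\qquad
g_i^S(t)=\ell\big(a_i^{\mathcal M_1}(S),t\big)-\ell\big(a_i^{\mathcal M_2}(S),t\big).
$$

Under squared error, $\mathbb E\Delta$ is the difference of the full-sample conditional mean squared errors (MSEs) that Dong and Li take as their final target.

## 3 Current Approaches to Comparing Estimators

In SAE, conditional MSE can be estimated for smooth estimators under a Gaussian sampling model (Rivest and Belmonte, 2000). Kawano, Parker and Li (2026) thin Gaussian direct estimates, which changes the target to a fit based on less information. Kawano, Li and Parker (2026) correct the bias left by Dong and Li, using an approximate centering assumption and covariance formulas for particular estimators. Chen and Lei (2026) give approximately unbiased risk estimates for binomial means.

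In learning theory, Gastpar et al. (2024a,b) and Feldman et al. (2026) show that the error of some algorithms cannot be estimated from their own i.i.d. training sample of fixed size. They also show that stability suffices for estimation. Luo and Barber (2024) and Talwar (2026) study limits on evaluators with restricted access to the algorithm. These works keep the sampling scheme fixed. To our knowledge, no earlier result characterizes the designs and losses that permit comparison of all estimators.

We use several established ideas.

- Our splits are monotone couplings in the sense of Strassen (1965). The Poisson split uses the shift identity in Hudson (1978).
- The score uses the update of Widrow and Hoff (1960), analyzed by a potential argument as in Cesa-Bianchi et al. (1996). It resembles progressive validation (Blum et al., 1999). The use of a random sample size was suggested by the pinning argument of Montanari (2008).
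- The lower bounds combine secret sharing (Shamir, 1979; Benaloh and Leichter, 1990) with moment matching (Lepski et al., 1999; Cai and Low, 2011). Hardt and Ullman (2014) also place cryptographic keys in sample records.
- Barriers caused by few repeated observations appear, for targets that do not depend on the data, in Raskhodnikova et al. (2009) and Tian et al. (2017).

## 4 When Small Area Estimators Can Be Compared

### 4.1 Setup and Notation

A score $\widehat\Delta$ is any possibly randomized function of $S$. It may use full knowledge of the design and both estimators. Define

$$
R(p)=\sup_{\mathcal M_1,\mathcal M_2}\ \inf_{\widehat\Delta}\ \sup_P\ \mathbb E|\widehat\Delta-\Delta(S)|.
$$

Define $R^{\rm sel}(p)$ in the same way for rules that select one of the two maps. Its criterion is the expected excess loss of the selected map over the better one. Selecting by the sign of a score shows that $R^{\rm sel}\le R$.

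**The degree of a loss.** Let $\mathcal G=\{\ell(a,\cdot)-\ell(a',\cdot):a,a'\in\mathcal A\}$. Write $\operatorname{dist}_r(f)$ for the uniform distance on $[0,1]$ from $f$ to the polynomials of degree at most $r$. Put

$$
\varepsilon_r=\sup_{g\in\mathcal G}\operatorname{dist}_r(g),\qquad
\omega(z)=\sup_{g\in\mathcal G}\ \sup_{|t-t'|\le z}|g(t)-g(t')|.
$$

The *degree* is the least $r\ge0$ with $\varepsilon_r=0$, or $\infty$ if there is none. The loss is *regular* if $\omega(z)\to0$ as $z\to0$.

**The depth of a design.** Call $U\subset\mathbb N^M$ *increasing* if it is closed under raising coordinates. Let $I\sim q$ be a random area independent of $\mathbf n$, and let $\mathbf e_i$ be the $i$th unit vector. For integers $r\ge1$ and $1\le K\le\infty$, set

$$
\delta_{r,K}(p)=\sup_{U\text{ increasing}}\Pr(\mathbf n\notin U,\ \mathbf n+r\mathbf e_I\in U,\ n_I<K). \tag{1}
$$

This measures how well a monotone test detects $r$ extra clusters in a random area that had fewer than $K$. It is nondecreasing in $r$ and $K$.

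Consider a sequence of designs, along which $M$ and $q$ may also vary. Its *depth* is the supremum of those $r$ for which $\delta_{r,K}\to0$ for every finite $K$. The depth is zero if there is no such $r$.

**Theorem 1 (Characterization).** *In the model of Section 2, fix any loss and any sequence of designs. Then*

$$
R\to0\quad\Longleftrightarrow\quad \text{the loss is regular and depth}\ \ge\ \text{degree}.
$$

*If $\max_iq_i\to0$, the same condition is necessary and sufficient for $R^{\rm sel}\to0$.*

The table classifies common criteria, rescaled to $[0,1]$ where needed. See Gneiting and Raftery (2007) for the scoring rules.

| Criterion | Regular | Degree |
|---|---|---|
| Squared error, comparing two maps | yes | 1 |
| Squared error of one map (compared with a report of zero loss) | yes | 2 |
| Squared error with bounded weights chosen by each model | yes | 2 |
| Absolute error, CRPS, interval score | yes | $\infty$ |
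| Indicator that an interval misses $\theta_i$ | no | $\infty$ |

### 4.2 Design-Preserving Splits

An *$(r,K)$-split* is a randomized rule that sees only $\mathbf n$. It either fails or returns training counts $\mathbf n'$ and an area $i$, subject to

$$
\mathbf n'+r\,\mathbf 1\{n_i'<K\}\,\mathbf e_i\le\mathbf n,
\qquad
\Pr\{\text{the rule returns }(\mathbf n',i)\}\le p(\mathbf n')\,q_i. \tag{2}
$$

The probability includes the draw $\mathbf n\sim p$. The training sample consists of the first $n'_j$ records in each area $j$. If $n_i'<K$, the next $r$ records of area $i$ form the validation sample.

When failure is rare, the second condition forces the training sample to have almost the law of the full survey. A split is *terminating* if, applied repeatedly to its own training sample, it eventually fails with probability one.

**Proposition 1 (Best possible split).** *The infimum of the failure probability over terminating $(r,K)$-splits equals $\delta_{r,K}(p)$.*

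### 4.3 A Full-Sample CV Score

A training fit with the right distribution can still differ greatly from the realized full-sample fit. We therefore use a chain of training fits to learn a reference table, and score the full-sample maps against that table.

For a sample $S$, let $c_{i0}+c_{i1}t+\dots+c_{ir}t^r$ be a best uniform approximation to $g_i^S$. Define

$$
c_i(S)=\mathbf 1\{n_i<K\}(c_{i1},\dots,c_{ir}),\qquad
\phi_i=(\theta_i,\theta_i^2,\dots,\theta_i^r).
$$

On $M\times r$ arrays use the inner product $\langle x,y\rangle=\sum_iq_i\,x_i\cdot y_i$ and its norm. Let $u(S)=c(S)/\|c(S)\|$, with $u(S)=0$ if $c(S)=0$. The reference table $\mu$ only needs to match $\phi$ in the direction $u(S)$.

**Algorithm 1 (Design-preserving cross-validation).** The inputs are $S$, the two estimators, and a terminating $(r,K)$-split with failure probability $\delta$.

1. Set $S_0=S$. Split $S_{t-1}$ to obtain a training sample $S_t$ and an area $i_t$, until the split fails on some $S_T$.
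2. If step $t$ has validation outcomes $Y_1,\dots,Y_r$, put $v_t=(Y_1,Y_1Y_2,\dots,Y_1\cdots Y_r)$. Otherwise put $v_t=0$.
3. Set all entries of $\mu$ to $1/2$.
4. For $t=T,\dots,1$, fit both estimators to $S_t$, put $u=u(S_t)$, and update
$$
\mu\leftarrow\mu+\tfrac12\sqrt\delta\,\{u_{i_t}\cdot(v_t-\mu_{i_t})\}\,u.
$$
After each update, clip every entry to $[0,1]$.
5. Using the coefficients from the full sample, return
$$
\widehat\Delta=\sum_{i:n_i<K}q_i\{c_{i0}+c_i(S)\cdot\mu_i\}+\sum_{i:n_i\ge K}q_i\,g_i^S(\bar Y_i).
$$

**Theorem 2 (Error of the CV score).** *For every population and pair of estimators, Algorithm 1 satisfies*

$$
\mathbb E\langle u(S),\mu-\phi\rangle^2\le \tfrac r2\sqrt\delta \tag{3}
$$

*and*

$$
\mathbb E|\widehat\Delta-\Delta(S)|\le\varepsilon_r+9^r\delta^{1/4}+2\omega(K^{-1/2}). \tag{4}
$$

*The last term is zero when $K=\infty$. Consequently, $R(p)$ is at most the right side of (4) with $\delta=\delta_{r,K}(p)$.*

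*Remark 1.* For squared error, take $r=1$ and $K=\infty$. By (3) and Markov's inequality, with probability at least $1-\alpha$,

$$
|\widehat\Delta-\Delta|\le\sqrt{2/\alpha}\ \delta^{1/4}\Big\{\sum_iq_i(a_i^{\mathcal M_1}-a_i^{\mathcal M_2})^2\Big\}^{1/2}.
$$

A rule that ranks the maps only when $|\widehat\Delta|$ exceeds this threshold announces a wrong ranking with probability at most $\alpha$. Unsampled areas are included in the comparison.

### 4.4 The Failure of All Scores Without a Split

**Theorem 3 (Lower bound for any design).** *Let $U$ be increasing, let $0\le k\le m$ be integers, and let $g\in\mathcal G$. Let $U_i$ be the set of count vectors that belong to $U$ once their $i$th entry is replaced by $m+1$. Put*

$$
B=\operatorname{dist}_m\big(t^kg(t)\big)\ \Pr(\mathbf n\notin U,\ \mathbf n\in U_I,\ n_I\ge k).
$$

*Then $R\ge B$ and $R^{\rm sel}\ge\frac12\{B-(\sum_iq_i^2)^{1/2}\}$. In particular,*

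$$
R\ge\varepsilon_m\Pr(\max_in_i\le m). \tag{5}
$$

*The bound (5) holds already for estimators that ignore the data, with binary outcomes and no auxiliary variables.*

In the construction, records from other areas jointly disclose a clue about area $i$. One hidden sign determines whether all clues are accurate or all are reversed. Checking a clue requires $m+1$ clusters from its area. As long as $\mathbf n\notin U$, no area has both a disclosed clue and enough clusters to check it.

## 5 Analysis of Standard Designs

### 5.1 A Fixed Number of Clusters

Suppose $\sum_in_i=N$ always. Taking $U=\{\sum_in_i>N\}$ in (1) gives $\delta_{r,K}=\Pr(n_I<K)$. The depth is therefore infinite if $n_I\to\infty$ in probability, and zero otherwise. For squared error we can identify the error up to a constant.

**Theorem 4 (Fixed total sample size).** *Suppose $\sum_in_i=N\ge1$ always, and let $\ell(a,t)=(a-t)^2$ on $[0,1]^2$. Put $s=\sum_iq_i\,\mathbb E\{\max(n_i,1)^{-1/2}\}$. Then*

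$$
s/6\le R\le s.
$$

*Moreover, there is a pair of estimators for which every integrable score has, under some population, absolute bias at least $s/6$ for the difference of full-sample MSEs.*

The threshold of Dong and Li is proportional to the standard error of the direct estimate. Theorem 4 shows that, for the full-sample target, a worst-case bias on that scale cannot be removed without further assumptions.

*Remark 2.* A small supplement repairs any design. Draw $J$ uniformly from $\{0,\dots,T-1\}$, draw $J$ areas independently from $q$, and add $r$ clusters for each area drawn. One further addition shifts $J$ by one, so $\delta_{r,\infty}\le1/T$. Letting $r$ and $T$ grow arbitrarily slowly gives infinite depth. The estimators may use all the added clusters.

### 5.2 Poisson Sampling and Map Resolution

Write $\lambda_i=\mathbb En_i$ and $N=\sum_i\lambda_i$. Call a sequence of designs *balanced* if $N\to\infty$ and, for a constant $C$,

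$$
M\ge N/C,\qquad q_i\le C/M,\qquad N/(CM)\le\lambda_i\le CN/M.
$$

When the counts are independent Poisson variables, there is an explicit $(r,\infty)$-split. Let $(n)_r=n(n-1)\cdots(n-r+1)$, and put

$$
w_i=q_i(n_i)_r/\lambda_i^r,\qquad \Lambda=\sum_iw_i. \tag{6}
$$

Return $(\mathbf n-r\mathbf e_i,i)$ with probability $w_i/\max(1,\Lambda)$, and fail otherwise.

**Theorem 5 (Resolution limits).** *Consider balanced designs with independent Poisson counts, and fix $r\ge1$.*

*(a) The depth is at least $r$ if and only if $N^r/M^{r-1}\to\infty$.*

*(b) If $N^r/M^{r-1}\to\infty$ and $N^{r+1}/M^r\to0$, then $R\to\varepsilon_r$ for every loss.*

*(c) For absolute error and for the CRPS on $[0,1]$,*

$$
R\asymp\min\Big\{1,\ \frac{\log\{(M/N)\log N\}}{\log N}\Big\}.
$$

Under these designs, squared errors can be compared however many areas are unsampled. Criteria of degree two require exactly $M=o(N^2)$, and the CRPS requires exactly $M=N^{1+o(1)}$. When $M\asymp N$, the CRPS rate is $\log\log N/\log N$.

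The lower bounds in (b) and (c) come from (5). In those two statements, comparing arbitrary fitted maps is therefore no harder than comparing two maps fixed in advance.

### 5.3 Stable Estimators Under Stratified Sampling

Now let there be a fixed number $H$ of strata, each a union of areas. Stratum $h$ receives a fixed number $N_h\to\infty$ of independent draws. Each falls in area $i$ of that stratum with probability $\lambda_i/N_h$. If such designs are balanced, they have depth zero by Section 5.1.

Let $S^{-w}$ result from deleting $w_h$ randomly chosen clusters in each stratum $h$. Call a sequence of estimator pairs *stable* if

$$
\sup_P\mathbb E|\Delta(S)-\Delta(S^{-w})|\to0\quad\text{for every fixed }w\in\mathbb N^H.
$$

No rate is required, and an estimate may react strongly to the clusters in its own area.

**Theorem 6 (Stable estimators).** *Consider balanced stratified designs as above, any loss, and a fixed $r\ge1$. If $N^r/M^{r-1}\to\infty$, every stable sequence of pairs admits scores with*

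$$
\limsup\ \sup_P\mathbb E|\widehat\Delta-\Delta(S)|\le\varepsilon_r.
$$

*If also $N^{r+1}/M^r\to0$, the constant $\varepsilon_r$ cannot be lowered, even for estimators that ignore the data.*

## 6 Discussion

Within the model of Section 2, cross-validation can compare all estimators whenever any method can. Whether it can is decided by the loss and by the distribution of the cluster counts, both of which are known before fieldwork.

The results have several limits. The model excludes sampling without replacement, and areas that cut across separately sampled strata, as Zambia's districts do with the urban and rural strata. The general converse and the lower bound in Theorem 4 use artificial estimators and rich auxiliary variables. They rule out assumption-free guarantees, but do not show that a particular Fay–Herriot or unit-level model is hard to evaluate. We have not characterized the case where each record is a single binary outcome.

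Finally, we do not claim that the exponent $1/4$ in (4) is sharp, and we report no numerical study. The threshold in Remark 1 is too wide to be useful with a few hundred clusters. Sharper thresholds for specific stable estimators are the natural next step.

## Appendix: Proofs

We use three classical facts from approximation theory (DeVore and Lorentz, 1993). In each, $r\ge1$ and the constants are absolute.

- **(F1)** Jackson's theorem: $\varepsilon_r\le C_0\,\omega(1/r)$ for a regular loss.
- **(F2)** Bernstein's lower bound: $\operatorname{dist}_r(|t-\frac12|)\ge c_0/r$ with $c_0>0$.
- **(F3)** A polynomial of degree at most $r$ that is bounded by one on $[-1,1]$ is bounded by $\rho^r$ on the complex region $|z-1|+|z+1|\le\rho+\rho^{-1}$, for $\rho\ge1$.

Theorem 1 is proved in A.4, after the results it depends on.

### A.1 Proof of Proposition 1

Write $\mathbf n^{+i}=\mathbf n+r\mathbf 1\{n_i<K\}\mathbf e_i$. Since $\mathbf n^{+I}\ge\mathbf n$,

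$$
\delta_{r,K}=\sup_{U\text{ increasing}}\{\Pr(\mathbf n^{+I}\in U)-p(U)\}. \tag{7}
$$

Suppose a split fails with probability $\delta$. By (2), the law of its output is $p\otimes q$ with mass $\delta$ removed. If the output satisfies $(\mathbf n')^{+i}\in U$, then $\mathbf n\in U$. Hence $p(U)\ge\Pr(\mathbf n^{+I}\in U)-\delta$, which gives $\delta\ge\delta_{r,K}$.

Conversely, fix $\epsilon\in(0,1)$ and a finite subset $F$ of the support of $p$ with $p(F)\ge1-\epsilon$. Form a network with three kinds of edges:

- from the source to each $(\mathbf n',i)$ with $\mathbf n'\in F$, of capacity $p(\mathbf n')q_i$;
- from $(\mathbf n',i)$ to each $\mathbf n\in F$ with $\mathbf n\ge(\mathbf n')^{+i}$, of infinite capacity;
- from each $\mathbf n\in F$ to the sink, of capacity $p(\mathbf n)$.

Take a cut of finite capacity. Let $Q$ be the set of pairs on its source side, and let $U$ be the increasing set generated by $\{(\mathbf n')^{+i}:(\mathbf n',i)\in Q\}$. All of $U\cap F$ lies on the source side. By (7), $(p\otimes q)(Q)\le p(U)+\delta_{r,K}$. The capacity is therefore at least

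$$
p(F)-(p\otimes q)(Q)+p(U\cap F)\ge1-2\epsilon-\delta_{r,K}.
$$

The max-flow min-cut theorem gives a flow $f$ of at least this value. At $\mathbf n\in F$, return $(\mathbf n',i)$ with probability $(1-\epsilon)f((\mathbf n',i),\mathbf n)/p(\mathbf n)$. Fail in all other cases.

This rule satisfies (2). It fails with probability at least $\epsilon$ at every input, so it terminates. Its overall failure probability is at most $\delta_{r,K}+3\epsilon$. ∎

### A.2 Proof of Theorem 2

Let $\mu(S)$ be the final table and put $\eta=\sqrt\delta/2$. Define

$$
A=\mathbb E\|\mu(S)-\phi\|^2\le r,\qquad D=\mathbb E\langle u(S),\mu(S)-\phi\rangle^2.
$$

If the first split fails, all entries of $\mu(S)$ equal $1/2$, so $\|\mu(S)-\phi\|^2\le r/4$.

Otherwise, let $S'$, $i$ and $v$ be the training sample, area and validation vector from the first split. Then $\mu(S)$ is the clipped value of

$$
\mu'+\eta\zeta u',\qquad\text{where } u'=u(S'),\quad \zeta=u_i'\cdot(v-\mu_i'),
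$$

and $\mu'$ is the output of the same procedure on $S'$ with fresh randomization. Clipping cannot increase the distance to $\phi$.

The split sees only counts. Given its output $(\mathbf n',i)$, the training and validation records are thus independent draws from their area laws. By (2), replacing the law of the output with $p\otimes q$ can only increase the expectation of a nonnegative quantity. Write $\mathbb E^*$ for expectation after this replacement. Then

$$
A\le\frac{\delta r}4+\mathbb E^*\|\mu'-\phi+\eta\zeta u'\|^2. \tag{8}
$$

Under $\mathbb E^*$, the pair $(S',\mu')$ has the law of $(S,\mu(S))$, and $i\sim q$ is independent of it. If $n_i'<K$, then $v$ has conditional mean $\phi_i$. If $n_i'\ge K$, then $u_i'=0$. Therefore

$$
\mathbb E^*(\zeta\mid S',\mu')=-\langle u',\mu'-\phi\rangle,\qquad
\mathbb E^*(\zeta^2\mid S',\mu')\le r\sum_iq_i|u_i'|^2\le r.
$$

Expanding the square in (8) gives

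$$
A\le\delta r/4+A-2\eta D+\eta^2r.
$$

Cancelling $A$ and substituting $\eta$ yields $D\le r\sqrt\delta/2$, which is (3).

Next we bound the coefficients. Since $|g_i^S|\le1$, its best approximation $\psi$ satisfies $|\psi|\le2$ on $[0,1]$. If $|z|=1$, the distances from $2z-1$ to $1$ and $-1$ sum to at most $6$. By (F3), $|\psi(z)|\le2(3+\sqrt8)^r$. Parseval's identity on the unit circle then gives $\|c(S)\|\le2(3+\sqrt8)^r$.

By the definition of the score,

$$
|\widehat\Delta-\Delta|\le\varepsilon_r+\|c(S)\|\,|\langle u(S),\mu-\phi\rangle|+\sum_{i:n_i\ge K}q_i\,\omega(|\bar Y_i-\theta_i|).
$$

By (3), the middle term has expectation at most $\sqrt{2r}\,(3+\sqrt8)^r\delta^{1/4}\le9^r\delta^{1/4}$.

For finite $K$, subadditivity gives $\omega(z)\le(1+z\sqrt K)\,\omega(K^{-1/2})$. Also $\mathbb E(|\bar Y_i-\theta_i|\mid\mathbf n)\le1/(2\sqrt K)$ when $n_i\ge K$. The last term therefore has expectation at most $2\omega(K^{-1/2})$. This proves (4), and Proposition 1 gives the bound on $R$. ∎

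### A.3 Proof of Theorem 3

We first record two standard lemmas.

**Lemma 1 (Moment matching).** *Let $f$ be bounded on $[0,1]$ and let $0<\gamma<\operatorname{dist}_m(f)$. There are finitely supported probability measures $\pi_+$ and $\pi_-$ with equal moments up to order $m$ and $\int f\,d\pi_+-\int f\,d\pi_-\ge2\gamma$.*

*Proof.* For a finite set $\mathcal T\subset[0,1]$ of at least $m+1$ points, the polynomials of degree at most $m$ that are within $\gamma$ of $f$ on $\mathcal T$ form a compact set. If all these sets were nonempty, the finite intersection property would give $\operatorname{dist}_m(f)\le\gamma$. So one of them is empty.

Finite-dimensional duality gives a signed measure on that $\mathcal T$, of total variation one, which annihilates the polynomials and integrates $f$ to more than $\gamma$. Its positive and negative parts each have mass $1/2$. Double them. ∎

**Lemma 2 (Secret sharing).** *Let $\mathcal C$ be a finite set of classes, let $V\subset\mathbb N^{\mathcal C}$ be increasing with $0\notin V$, and let $\mathbb F$ be a finite field. Given $\xi\in\mathbb F$, one can randomly assign shares from a finite alphabet to the pairs in $\mathcal C\times(\mathbb F\setminus\{0\})$ with the following property. The shares of a set of pairs determine $\xi$ if its vector of class counts lies in $V$. Otherwise their joint law does not depend on $\xi$.*

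*Proof.* By Dickson's lemma, $V$ has finitely many minimal elements. Treat each minimal element $v$ independently, as follows.

Choose elements $\xi_c$, for the classes with $v_c>0$, uniformly subject to $\sum_c\xi_c=\xi$. For each such $c$, choose a uniform polynomial of degree less than $v_c$ with constant term $\xi_c$. Include its value at $z$ in the share of $(c,z)$.

A set with at least $v_c$ pairs in every class recovers $\xi$ by interpolation. If a set has fewer than $v_c$ pairs in some class $c$, the values in that class are uniform whatever $\xi_c$ is. The joint law of the other summands does not depend on $\xi$. A set whose counts lie outside $V$ is in this second case for every $v$. ∎

*Proof of Theorem 3.* We may assume $B>0$. Write $g=\ell(a,\cdot)-\ell(a',\cdot)$. Take $\gamma$ and $\pi_\pm$ from Lemma 1 for $f(t)=t^kg(t)$, and let $\mathbb F$ have large odd prime order.

*Step 1: a random population.* Draw independent uniform signs $b,\xi_1,\dots,\xi_M$. Put $\sigma_i=b\xi_i$ and draw $\theta_i\sim\pi_{\sigma_i}$ independently.

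Each $U_i$ is increasing. Let $J=\{i:0\in U_i\}$. For each $i\notin J$, independently share $\xi_i$ by Lemma 2, with the areas as classes and $V=U_i$.

A record in area $j$ has $Y\sim\text{Bernoulli}(\theta_j)$ and an independent uniform label $z\in\mathbb F\setminus\{0\}$. Its variable $W$ codes $z$ and all shares of $(j,z)$. A *tie* occurs if two sampled records in one area have the same label. Its probability $\tau$ tends to zero as $|\mathbb F|\to\infty$.

The signs $\xi_J$ are public, meaning that the estimators and the score may depend on them. Each value of $\xi_J$ specifies one admissible pair of estimators. Hence a lower bound on the average error of every function of $(S,\xi_J)$ is a lower bound on $R$, and likewise for $R^{\rm sel}$.

*Step 2: the estimators.* Let $\chi_i$ indicate that there is no tie, that $\mathbf n\in U_i$, that $n_i\ge k$, and that the first $k$ outcomes in area $i$ equal one. If $\chi_i=1$, then $\xi_i$ is public or can be decoded. In that case the two estimators report $(a,a')$ in area $i$ when $\xi_i=1$, and $(a',a)$ when $\xi_i=-1$. In every other case both report $a$. Thus

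$$
b\Delta=\sum_iq_i\,\chi_i\sigma_i\,g(\theta_i). \tag{9}
$$

Let $\Omega$ be the event that $\mathbf n\notin U$ and there is no tie. Condition on counts and labels in $\Omega$, and write $\mathbb E_0$ for the conditional expectation. Let $D=\{i:\mathbf n\in U_i\}$, which contains $J$. Since $\mathbb E\{\sigma_i\theta_i^kg(\theta_i)\}\ge\gamma$,

$$
\mathbb E_0(b\Delta)\ge\gamma\sum_{i\in D}q_i\mathbf 1\{n_i\ge k\}. \tag{10}
$$

*Step 3: the data do not reveal $b$.* For $i\in D$ we have $n_i\le m$. Otherwise $\mathbf n$ would dominate a member of $U$, contradicting $\mathbf n\notin U$.

Given $(b,\xi)$, the observed shares are independent of the outcomes, and their law depends only on $\xi_D$. Given $(b,\xi_D)$, the outcomes are independent across areas.

For $i\in D$, the law of the outcomes involves only moments of $\pi_{\sigma_i}$ up to order $m$, so it does not depend on $b$. For $i\notin D$, the sign $\sigma_i$ is uniform whatever $b$ is. Hence $(S,\xi_J)$ is independent of $b$ under the conditioning.

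*Step 4: estimation.* We may clip any score to $[-1,1]$. By Step 3, $\mathbb E_0(b\widehat\Delta)=0$. Using (10),

$$
\mathbb E|\widehat\Delta-\Delta|\ge\mathbb E\{b(\Delta-\widehat\Delta)\mathbf 1_\Omega\}
\ge\gamma\{\Pr(\mathbf n\notin U,\mathbf n\in U_I,n_I\ge k)-\tau\}.
$$

Letting $\tau\to0$ and $\gamma\uparrow\operatorname{dist}_m(t^kg)$ proves $R\ge B$.

*Step 5: selection.* Put $\hat b=1$ if the rule selects $\mathcal M_2$, and $\hat b=-1$ otherwise. The excess loss is $(-\hat b\Delta)_+$, which is at least $b\Delta\,\mathbf 1\{\hat b\ne b\}$. By Step 3, the indicator has conditional mean and standard deviation $1/2$.

The summands in (9) are conditionally independent and bounded in absolute value by $q_i$. The Cauchy–Schwarz inequality therefore gives

$$
\mathbb E_0(b\Delta\,\mathbf 1\{\hat b\ne b\})\ge\tfrac12\mathbb E_0(b\Delta)-\tfrac12\Big(\sum_iq_i^2\Big)^{1/2}.
$$

The excess loss is nonnegative off $\Omega$. Integrating over $\Omega$ and taking the same limits proves the bound on $R^{\rm sel}$.

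Finally, take $k=0$ and $U=\{\max_in_i>m\}$, and take the supremum over $g$. Every $U_i$ is then all of $\mathbb N^M$, which gives (5). All signs $\xi_i$ are public, so labels and shares can be omitted and the estimators ignore the data. ∎

### A.4 Proof of Theorem 1

*Sufficiency.* Let $d$ be the degree. If $d=0$, then $\Delta$ is known and $R=0$. Otherwise, for every finite $K$ and every integer $1\le r\le d$, Theorem 2 gives

$$
\limsup R\le\varepsilon_r+2\omega(K^{-1/2}).
$$

Let $K\to\infty$. Take $r=d$ if $d$ is finite. If $d=\infty$, let $r\to\infty$ and use (F1). Thus $R\to0$, and so $R^{\rm sel}\to0$.

*Necessity.* For both claims, it suffices to keep $B$ in Theorem 3 bounded away from zero along a subsequence.

Suppose first that the loss is not regular. Polynomials of degree at most $r$ that are bounded by $2$ on $[0,1]$ have a common Lipschitz constant. Hence $\lim_{z\downarrow0}\omega(z)\le2\varepsilon_r$ for all $r$, and so $\inf_r\varepsilon_r>0$.

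For each design, choose $m$ with $\Pr(\max_in_i\le m)\ge1/2$, and choose $g$ with $\operatorname{dist}_m(g)\ge\varepsilon_m/2$. Taking $k=0$ and $U=\{\max_in_i>m\}$ gives $B\ge\inf_r\varepsilon_r/4$.

Now suppose the loss is regular and the depth is less than $d$. There are an integer $1\le r\le d$, a finite $K$ and a constant $\kappa>0$ with $\delta_{r,K}>\kappa$ along a subsequence. For each design in it, there are an increasing $U$ and some $k<K$ such that

$$
\Pr(\mathbf n\notin U,\ \mathbf n+r\mathbf e_I\in U,\ n_I=k)>\kappa/K.
$$

With $m=k+r-1$, this event is contained in the event defining $B$.

Since $r-1<d$, we can fix a continuous $g\in\mathcal G$ that is not a polynomial of degree at most $r-1$. Suppose $t^kg(t)$ were a polynomial of degree at most $k+r-1$. As $g$ is bounded, this polynomial would be divisible by $t^k$. Then $g$ would be a polynomial of degree at most $r-1$ on $(0,1]$, and by continuity on $[0,1]$. This is a contradiction. Therefore

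$$
B\ge\frac\kappa K\min_{0\le k<K}\operatorname{dist}_{k+r-1}(t^kg)>0.\qquad∎
$$

### A.5 Proof of Theorem 4

For the upper bound, use $\widehat\Delta=\sum_iq_ig_i^S(\bar Y_i)$, with $\bar Y_i=1/2$ when $n_i=0$. Each $g_i^S$ is 2-Lipschitz, so the expected error is at most $2\sum_iq_i\mathbb E|\bar Y_i-\theta_i|\le s$.

For the lower bound, draw a uniform sign $b$ and independent $\theta_i\sim\text{Uniform}[0,1]$. Outcomes are Bernoulli$(\theta_i)$. For $0\le y\le k\le N$, let $m_{k,y}$ be the median of the Beta$(y+1,k-y+1)$ law, and put

$$
\xi_{i,k,y}=b\,\operatorname{sign}(\theta_i-m_{k,y}).
$$

Share these signs independently by Lemma 2, with the pairs (area, outcome) as classes. The increasing set for $\xi_{i,k,y}$ requires at least $y$ ones in area $i$, at least $k-y$ zeros in area $i$, and at least $N-k$ records elsewhere. Each record carries a uniform label and the shares for its class and label.

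If two records have the same class and label, there are fewer than $N$ distinct pairs and no sign is disclosed. Given the counts and outcomes, this has probability at most $N^2/(|\mathbb F|-1)$. Otherwise exactly one sign per area is disclosed, namely $\xi_i=\xi_{i,n_i,y_i}$, where $y_i$ is the number of ones in area $i$.

Given the counts, outcomes, labels and $b$, the $\theta_i$ are independent with the Beta laws above. The signs $\xi_i$ are therefore independent and uniform for either value of $b$. Hence $S$ is independent of $b$.

When the signs are disclosed, let the estimators report $(0,1)$ in area $i$ if $\xi_i=1$, and $(1,0)$ if $\xi_i=-1$. Then $\Delta=\sum_iq_i\xi_i(2\theta_i-1)$. When they are not disclosed, let the estimators agree. Every integrable score has $\mathbb E(b\widehat\Delta)=0$, so

$$
\sup_P|\mathbb E_P(\widehat\Delta-\Delta)|\ge\mathbb E(b\Delta)
\ge\Big(1-\frac{N^2}{|\mathbb F|-1}\Big)\,2\sum_iq_i\,\mathbb E|\theta_i-m_{n_i,y_i}|. \tag{11}
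$$

It remains to bound the last expectation. Given $n_i=k$, the count $y_i$ is uniform on $\{0,\dots,k\}$. The posterior density is $(k+1)\beta_y(t)$, where $\beta_y(t)=\binom kyt^y(1-t)^{k-y}$.

We have $\sum_y\beta_y'=0$. The Cauchy–Schwarz inequality gives $\sum_y|\beta_y'(t)|\le\sqrt{k/\{t(1-t)\}}$. The expected maximum of the posterior density is thus

$$
\sum_y\max_t\beta_y(t)\le\sum_y\beta_y(0)+\frac12\int_0^1\sum_y|\beta_y'(t)|\,dt\le1+\frac\pi2\sqrt k.
$$

A variable with density at most $L$ has mean distance at least $1/(4L)$ from any point. By Jensen's inequality,

$$
2\,\mathbb E(|\theta_i-m_{k,y_i}|\mid n_i=k)\ge\frac1{2+\pi\sqrt k}\ge\frac{\max(k,1)^{-1/2}}{2+\pi}.
$$

Since $2+\pi<6$, the right side of (11) exceeds $s/6$ for a large enough field. This proves the bias statement, and hence $R\ge s/6$. ∎

### A.6 Proof of Theorem 5

The Poisson law satisfies $p(\mathbf n)w_i=q_i\,p(\mathbf n-r\mathbf e_i)$, so the rule based on (6) satisfies (2), and $\mathbb E\Lambda=1$. The rule terminates because every success removes $r$ clusters. Its failure probability is $\mathbb E(1-\Lambda)_+\le\frac12(\operatorname{var}\Lambda)^{1/2}$. Also,

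$$
\lambda_i^{-2r}\,\mathbb E\{(n_i)_r^2\}=\sum_{j=0}^r\binom rj^2j!\,\lambda_i^{-j}\le(1+r/\lambda_i)^r.
$$

Independence and balance therefore give

$$
\delta_{r,\infty}\le\frac12\Big\{\sum_iq_i^2(1+r/\lambda_i)^r\Big\}^{1/2}
\le\frac12\Big\{\frac CM\Big(1+\frac{CrM}N\Big)^r\Big\}^{1/2}. \tag{12}
$$

In the other direction, a union bound gives

$$
\Pr(\max_in_i>m)\le\sum_i\frac{\lambda_i^{m+1}}{(m+1)!}\le\frac{N(CN/M)^m}{(m+1)!}. \tag{13}
$$

**(a)** If $N^r/M^{r-1}\to\infty$, then (12) tends to zero, so the depth is at least $r$.

Otherwise $N^r/M^{r-1}$ is bounded along a subsequence. Along it, $r\ge2$, $\max_i\lambda_i\to0$, and $\sum_i\lambda_i^r$ is bounded. Taking $U=\{\max_in_i\ge r\}$ gives, for large $N$,

$$
\delta_{r,1}\ge\Pr(n_I=0,\ \max_in_i<r)\ge e^{-\max_i\lambda_i}\prod_i(1-\lambda_i^r).
$$

The right side is bounded away from zero, so the depth is less than $r$.

**(b)** Theorem 2 with $K=\infty$ and (12) give $\limsup R\le\varepsilon_r$. Equations (5) and (13) with $m=r$ give $\liminf R\ge\varepsilon_r$.

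**(c)** The CRPS is $\ell(F,t)=\int_0^1(F(z)-\mathbf 1\{t\le z\})^2dz$. It is 1-Lipschitz in $t$ and reduces to absolute error for point masses. For both losses, $\mathcal G$ contains $|t-\frac12|-t$. By (F1) and (F2), $\varepsilon_r\asymp1/r$.

Put $x=(M/N)\log N$, which tends to infinity, and put $L=\log N/\log x$. We must show that $R\asymp\min(1,1/L)$. Take $N$ large throughout.

For the upper bound, use $R\le1$ if $L<20$. Otherwise take $r=\lfloor L/20\rfloor$, which is at most $\log N$. Then

$$
1+CrM/N\le1+Cx\le x^2,\qquad 9^r\le x^r\le N^{1/20}.
$$

By (12), $\delta_{r,\infty}\le CN^{-1/2+1/20}$. Theorem 2 gives $R\le\varepsilon_r+C^{1/4}N^{-1/16}=O(1/L)$.

For the lower bound, take $m=\lceil4L\rceil$. Then

$$
\frac{Mm}{eCN}\ge\frac{4x}{eC\log x}\ge\sqrt x.
$$

Since $m!\ge(m/e)^m$, the bound (13) is at most $Nx^{-m/2}\le1/N$. Equation (5) gives $R\ge(1-1/N)\varepsilon_m\gtrsim\min(1,1/L)$. ∎

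### A.7 Proof of Theorem 6

Fix an integer $T>r$ and draw $w_1,\dots,w_H$ independently and uniformly from $\{1,\dots,T\}$. Then $S^{-w}$ is a sample from a design $\tilde p$ with random stratum sizes. We claim that

$$
\delta_{r,\infty}(\tilde p)\le r/T+o(1). \tag{14}
$$

By (7), it suffices to bound the total variation distance caused by adding $r\mathbf e_I$. Condition on $I$ lying in stratum $h$, an event of probability $Q_h=\sum_{i\in h}q_i$.

First consider adding $r$ ordinary draws to that stratum. This shifts its size by $r$, and so changes the law of the counts by at most $r/T$ in total variation.

Next compare this addition with adding $r\mathbf e_I$. Condition on $w$, and put $N'=N_h-w_h+r$ and $\pi_i=\lambda_i/N_h$. The likelihood ratio of the counts after adding $r\mathbf e_I$, relative to those after adding ordinary draws, is

$$
\Lambda_h=\sum_{i\in h}\frac{q_i}{Q_h}\,\frac{(n_i)_r}{(N')_r\,\pi_i^r}.
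$$

This is the average, over $r$-subsets of the $N'$ draws, of the kernel

$$
\sum_{i\in h}(q_i/Q_h)\,\pi_i^{-r}\,\mathbf 1\{\text{all }r\text{ draws fall in area }i\}.
$$

Kernels on disjoint subsets are independent. If two subsets share $j\ge1$ draws, the product of their kernels has mean $\sum_{i\in h}(q_i/Q_h)^2\pi_i^{-j}$. Two uniform $r$-subsets share exactly $j$ draws with probability at most $\binom rj(r/N')^j$.

For large $N$ we have $N'\pi_i\ge\lambda_i/2$, and hence

$$
Q_h^2\operatorname{var}\Lambda_h\le\sum_{i\in h}q_i^2(1+2r/\lambda_i)^r\to0,
$$

as in (12). The second comparison thus contributes at most $\frac12\sum_hQ_h(\operatorname{var}\Lambda_h)^{1/2}=o(1)$, uniformly in $w$. This proves (14).

Apply Theorem 2 to $S^{-w}$ with $K=\infty$. There are finitely many values of $w$, so stability gives

$$
\limsup\ \sup_P\mathbb E|\widehat\Delta-\Delta(S)|\le\varepsilon_r+9^r(r/T)^{1/4}.
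$$

Letting $T$ grow sufficiently slowly proves the first assertion. The bound (13) also holds for binomial counts, so (5) with $m=r$ proves the second. ∎
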